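# Adversarial Training Overfits Without Label Noise: A Sharp Phase Transition in Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training and data augmentation with noise ask a predictor to be nearly constant around each training point. This paper determines the cost of that requirement in kernel regression with $n$ random points in dimension $d\ge2$ and noiseless smooth labels, where standard interpolation converges rapidly. For the Matérn kernel of smoothness $\nu>2$ and a small perturbation radius, the largest generalization error along the underregularized part of the ridge path is $n^{E+o(1)}$, where
$$E=\max\Big\{-\frac2d,\ \frac{2\gamma-4}{d}-1\Big\},\qquad \gamma=\nu-\operatorname{dist}(\nu,2\mathbb Z+1).$$
The error therefore grows polynomially in $n$ exactly when $\gamma>2+d/2$. For smooth enough kernels, divergence occurs at every radius polynomially below the sample spacing. For the Gaussian kernel, with a large sample and a small radius both held fixed, the error and the Lipschitz constant tend to infinity as the ridge vanishes or the training time grows. A ridge of the order of the squared radius, or the corresponding early stopping, removes the divergence.

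## 1 Introduction

Adversarial training [15] is the standard defense against small perturbations of the input. Unlike ordinary training, it often loses test performance when run for too long, and early stopping is an effective remedy [21]. A theory of this phenomenon should say what is being overfitted, how large the damage is, and when it occurs.

Zhang and Li [23] proposed a mechanism in kernel regression. When the ridge $\lambda$ is small compared with the squared radius $\epsilon^2$, the estimator has a nearly vanishing gradient at every training point. They compared generalization errors in a two-point example and for a quadratic kernel. For a generic kernel they obtained a constant-factor increase in the Lipschitz constant. They also conjectured that smaller ridges flatten higher derivatives, and asked about radii independent of $n$ and about the choice of $\lambda$. Their results leave open whether flattening only costs a constant or can prevent learning.

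We show that it can prevent learning, even with exact labels, and we locate the threshold. For both adversarial training and noise augmentation, the contributions are:

- The exact exponent of the peak generalization error for every Matérn kernel with $\nu>2$ in every dimension $d\ge2$, in the small-radius regime of [23].
- A proof that $n^{-1/d}$ is the critical scale of the radius, and that $\lambda=\epsilon^2$ or stopping at time $\epsilon^{-2}$ prevents overfitting.
- A proof that for the Gaussian kernel the test error tends to infinity while the training loss tends to zero, with $n$ and $\epsilon$ fixed.

### 1.1 Existing works

**Overfitting in adversarial training.** Precise high-dimensional results are available for linear models [11] and random features [9]. Donhauser et al. [6] show that regularization can improve the robust risk of linear models without label noise. Raghunathan et al. [18] give a noiseless spline example in which augmentation increases the standard error. Fu and Wang [8] derive training dynamics for wide networks under an attack without a norm constraint. For kernels, Ribeiro et al. [20] analyze perturbations in feature space, and Ding et al. [5] prove rates for regularized random smoothing. The interpretation of input noise as a gradient penalty goes back to Bishop [2]. We know of no earlier proof that these methods can have diverging error on noiseless data.

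**Interpolation in fixed dimension.** Minimum-norm interpolation of noisy labels is inconsistent in a range of Sobolev spaces [19, 4, 13], and interpolating noise harms the adversarial risk [16, 10]. Joshi et al. [12] trace catastrophic overfitting of univariate networks to close pairs of noisy samples. All of these lower bounds rely on label noise. We borrow the comparison with bump functions at nearest-neighbor scales from [19, 4].

**Approximation theory.** Polynomial interpolation with zero derivatives at the nodes is Hermite–Fejér interpolation, which converges on Chebyshev nodes [7]. The estimators here can be seen as kernel analogues on random nodes. Our argument for the Gaussian kernel is related to the principle of Platte, Trefethen and Kuijlaars [17] that very fast approximation can force instability.

### 1.2 Outline of the paper

Section 2 describes the model. Section 3 states the phase transition and the effect of regularization. Section 4 treats half-integer Matérn kernels, gradient flow and the Gaussian kernel. Section 5 lists what remains open, and Section 6 contains the proofs.

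## 2 Background

Let $d\ge2$, and let $x_1,\dots,x_n$ be i.i.d. on $\mathbb T=\mathbb R^d/\mathbb Z^d$, with a density bounded above and away from zero. The labels are $y_i=f^*(x_i)$, where $f^*\in C^\infty(\mathbb T)$ is any nonconstant function. The reproducing kernel Hilbert space $\mathcal H$ of the periodic Matérn kernel has norm
$$\|f\|^2=\sum_{\xi\in2\pi\mathbb Z^d}(1+|\xi|^2)^s|\hat f(\xi)|^2,\qquad s=\nu+d/2 .$$
We assume $\nu>2$. For this kernel, that is the second-order expansion of the feature map assumed in [23].

Let $\Delta_0$ be the unit ball of any norm, scaled to lie in the Euclidean unit ball. For adversarial training, $\|\cdot\|_\Delta$ denotes the supremum norm on $\Delta_0$. For augmentation, it denotes the $L^2$ norm under the uniform distribution on $\Delta_0$. Every result holds for both choices. Define
$$\ell_i(f)=\|f(x_i+\epsilon\,\cdot)-y_i\|_\Delta^2,\qquad \mathcal L(f)=\frac1n\sum_i\ell_i(f),\qquad f_\lambda=\operatorname*{argmin}_{f\in\mathcal H}\ \mathcal L(f)+\lambda\|f\|^2 .$$
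By convexity,
$$\mathcal L(f_\lambda)+2\lambda\langle f_\lambda,f_\lambda-g\rangle\le\mathcal L(g)\qquad\text{for all }g\in\mathcal H.\tag{1}$$
Performance is measured by $\mathrm{MSE}(f)=\mathbb E_x(f(x)-f^*(x))^2$ and $\mathrm{Lip}(f)=\sup|\nabla f|$.

**Early stopping.** Call $f$ a *$\lambda$-near-minimizer* if $\mathcal L(f)+\lambda\|f\|^2$ is at most four times its minimum. The gradient flow $\dot f\in-\partial\mathcal L(f)$, $f(0)=0$, decreases $\mathcal L$ and satisfies $\frac{d}{dt}\|f-g\|^2\le2\mathcal L(g)-2\mathcal L(f)$ for every $g$ [3]. Integrating gives
$$\|f(T)\|^2+4T\mathcal L(f(T))\le4\|g\|^2+4T\mathcal L(g).$$
Thus $f(T)$ is a $1/T$-near-minimizer.

**Notation.** The typical spacing of the sample is $h=n^{-1/d}$. The smallest spacing $r_{\min}=\min_{i\ne l}|x_i-x_l|$ is of order $h^2$. Constants $c,C$ and those implicit in $\lesssim$ do not depend on $n,\epsilon,\lambda$ or the sample. The symbol $\lessapprox$ also hides a power of $\log n$. "With high probability" means with probability tending to one as $n\to\infty$. Throughout, $\gamma=\nu-\operatorname{dist}(\nu,2\mathbb Z+1)$, so that $\gamma\ge\nu-1>1$.

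## 3 Main result

### 3.1 Lower bound

The first theorem gives explicit windows of $\lambda$ in which the estimator overfits. The parameter $r$ is the distance between the two samples in each pair responsible.

**Theorem 1 (Overfitting windows).** *Let $j\ge3$ be odd, let $(j+1)/2<t\le j$ with $t<\nu$, and put $\beta=2t-j>1$. There is a constant $C_1$ with the following property. Let $r=r_n$ satisfy $r/h^2\to\infty$ and $r\le h/C_1$. With high probability, for all $0<\epsilon\le r/C_1$ and all $\lambda$ with*
$$C_1(\epsilon/r)^{j+1}\le\lambda h^{-2s}(h/r)^{2t}\le(\epsilon/r)^{j-1},\tag{2}$$
*we have*
$$\mathrm{MSE}(f_\lambda)\gtrsim h^2(h/r)^{2\beta-2-d},\qquad \mathrm{Lip}(f_\lambda)\gtrsim(h/r)^{\beta-1}.$$

The window (2) is nonempty and lies in $(0,h^2]$. Taking $j$ to be an odd integer nearest to $\nu$ and letting $t\uparrow\min(j,\nu)$ brings $\beta$ arbitrarily close to $\gamma$.

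**Outline of the proof.** In the window (2), the estimator is nearly flat to order $(j-1)/2$ at two points whose labels differ by about $r$. Such a step requires a large local norm. Comparison with a polynomial step of degree $j$ shows that optimality then forces an amplitude of $r(h/r)^\beta$ at scale $h$. There are about $n^2r^d$ such pairs.

### 3.2 Upper bound and the phase transition

**Theorem 2 (Bound along the path).** *Fix $\eta>0$. With high probability, the bounds*
$$\mathrm{MSE}(f_\lambda)\le n^\eta h^{2+d-\theta},\qquad\mathrm{Lip}(f_\lambda)\le n^\eta h^{-\theta/2}$$
*hold simultaneously for all $0<\lambda\le h^2$ in each of the following cases:*

*(a) $\theta=\max(d,2\nu-2)$ and $0<\epsilon\le r_{\min}/10$;*

*(b) $\theta=\max(d,2\gamma-2)$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends on the sample.*

**Outline of the proof.** Part (a) follows from a bound on $\|f_\lambda\|$. This loses a power of $n$ unless $\nu$ is odd or $\theta=d$, because the norm can concentrate very close to the pairs. For part (b), we subtract from the estimator an exact solution of a two-point problem at each close pair, and bound the remainder.

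Define the peak error by $\mathrm{Peak}(\epsilon)=\sup_{0<\lambda\le h^2}\mathrm{MSE}(f_\lambda)$. For $\epsilon\le h$, larger ridges are covered by Theorem 4(a) below.

**Corollary 3 (Phase transition).** *Fix $\eta>0$ and let $E=\max\{-2/d,\ (2\gamma-4)/d-1\}$. With high probability, for all sufficiently small $\epsilon>0$,*
$$n^{E-\eta}\le\mathrm{Peak}(\epsilon)\le n^{E+\eta},\qquad \sup_{0<\lambda\le h^2}\mathrm{Lip}(f_\lambda)\ge n^{(\gamma-1)/d-\eta}.$$
*The Lipschitz exponent is also exact when $\gamma\ge1+d/2$.*

This follows from Theorem 2(b) and from Theorem 1 with $r=h/C_1$ and $r=h^2\log n$.

### 3.3 Regularization and large radii

**Theorem 4 (Absence of overfitting).** *With high probability, the following statements hold.*

*(a) If $\lambda\ge\epsilon^2$, every $\lambda$-near-minimizer has $\mathrm{Lip}\lesssim1$ and $\mathrm{MSE}\lessapprox\lambda+h^{2s}$. The standard minimum-norm interpolant has $\mathrm{Lip}\lesssim1$ and $\mathrm{MSE}\lessapprox h^{2s}$.*

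*(b) If $Ch(\log n)^{1/d}\le\epsilon\le1/4$, then for every $\lambda>0$, every $\lambda$-near-minimizer has $\mathrm{MSE}\lesssim\epsilon^2+\lambda$.*

### 3.4 Discussion

**Why odd integers appear.** After their mean is removed, the labels of a pair are antisymmetric about its midpoint. Let $j_-<\nu<j_+$ be consecutive odd integers. The response to the pair consists of an odd polynomial of degree at most $j_-$ and a kernel term growing like $|x|^{2\nu-j_+}$. The larger exponent is $\gamma$. The closest pair has $r\approx h^2$, so it produces amplitude $h^{2-\gamma}$ on a region of volume $h^d$. Its contribution to the error is $h^{4+d-2\gamma}$.

**Dependence on the radius.** Let $\epsilon=h^a$ with $1<a<2$. Theorem 1 with $r=C_1\epsilon$ shows that the peak error diverges polynomially once $\gamma>1+d/2+1/(a-1)$. For $a<1$, and for a fixed radius, Theorem 4(b) rules out divergence. Hence $h$ is the critical scale.

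## 4 Special cases

### 4.1 Half-integer Matérn kernels

For half-integer $\nu$ we have $\gamma=\nu-1/2$, so the peak error diverges polynomially exactly when $2\nu>d+5$. In dimension two the rates are as follows, up to factors $n^{o(1)}$.

| $\nu$ | $5/2$ | $7/2$ | $9/2$ | $11/2$ |
|---|---|---|---|---|
| Standard interpolation, upper bound | $n^{-7/2}$ | $n^{-9/2}$ | $n^{-11/2}$ | $n^{-13/2}$ |
| Adversarial or augmented, peak | $n^{-1}$ | $1$ | $n$ | $n^2$ |

### 4.2 Gradient flow

Divergence also occurs along the unregularized training trajectory.

**Theorem 5 (Overfitting in time).** *Let $j$ be the largest odd integer below $\nu$, and assume $j>2+d/2$. Fix $\eta>0$. With high probability, for every $0<\epsilon\le h^2/n$ there is a $\lambda$ such that every $\lambda$-near-minimizer has $\mathrm{MSE}\ge n^{(2j-4)/d-1-\eta}$. In particular, this holds for the gradient flow at time $1/\lambda$.*

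### 4.3 Gaussian kernel

For the Gaussian kernel, the error has no finite peak. In this subsection the domain is $[0,1]^d$, with the same assumption on the density, and the kernel is $\exp(-|x-x'|^2/2\sigma^2)$ on $\mathbb R^d$ for a fixed $\sigma$. The target $f^*$ is any bounded function, and the labels are any pairwise distinct numbers. Almost surely, this includes noiseless labels from a nonconstant analytic $f^*$.

**Theorem 6 (Divergence at a fixed sample and radius).** *With high probability, the following holds for every $0<\epsilon\le c\,r_{\min}$. As $\lambda\to0$, the training loss of $\lambda$-near-minimizers tends to zero, but for all sufficiently small $\lambda$ each of them satisfies*
$$\min\{\mathrm{MSE}(f),\mathrm{Lip}(f)\}\ge\exp\Big(n^{-2/d}\,\frac{\log(1/\lambda)}{\log\log(1/\lambda)}\Big).$$
*In particular, both quantities tend to infinity along the gradient flow.*

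## 5 Conclusion

Flattening a smooth kernel estimator at close pairs of samples produces large excursions at the scale of the typical spacing. This effect needs no label noise, and for small radii it determines the exponent of the peak error.

Several questions remain. For Matérn kernels we determine the peak of the path, and only bound its endpoint $\lambda\to0$ from above. The general matching upper bound uses a sample-dependent $\epsilon_0$, as in [23]. Throughout $\epsilon\le r_{\min}/10$, our bounds match when $\nu$ is odd or $\nu\le1+d/2$, and otherwise differ by at most $n^{2/d+o(1)}$. Finally, the dimension is fixed, and rough kernels such as the ReLU tangent kernel are not covered.

## 6 Proof

We identify functions on $\mathbb T$ with periodic functions on $\mathbb R^d$. Let $A$ and $A_0$ be the Fourier multipliers $(1+|\xi|^2)^s$ and $|\xi|^{2s}$. Fix a smooth radial cutoff $0\le\chi\le1$, equal to $1$ on $B(0,1)$ and supported inside $B(0,2)$. Put
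$$\chi_\rho=\chi(\cdot/\rho),\qquad W_\rho(x)=\rho^2(\rho+|x|)^{-d-2}.$$

A *$\rho$-bump of height $a$* at $z$ is a function $\varphi=a\tilde\varphi((\cdot-z)/\rho)$, with $\tilde\varphi$ in a fixed bounded subset of the Schwartz space. For $\rho\le1$ and $\sigma\ge0$,
$$\|\varphi\|_{H^\sigma}\lesssim a\rho^{d/2-\sigma},\qquad|\partial^\alpha A\varphi|\lesssim a\rho^{-2\nu-|\alpha|}W_\rho(\cdot-z).\tag{3}$$
The second bound follows by scaling and $d+2$ integrations by parts. Indeed, since $2s>d+2$, the derivatives of $(\rho^2+|\xi|^2)^s$ up to that order are $O((1+|\xi|)^{2s})$, uniformly in $\rho\in[0,1]$. The same bound holds for $A_0$ and every $\rho>0$.

If every ball of radius $h$ contains at most $K$ of the points $z_l$, Cauchy–Schwarz gives
$$\sum_l(W_h*|w|)(z_l)^2\lesssim Kh^{-d}\|w\|_{L^2}^2.\tag{4}$$
Cauchy–Schwarz on the Fourier series gives, for integers $0\le j<\nu$ and $0<\rho\le1$,
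$$\sup|\nabla^jw|\lesssim\rho^{\nu-j}\big(\|w\|+\rho^{-s}\|w\|_{L^2}\big).\tag{5}$$

We also use the sampling inequality [1]: if $s>d/2$ and a finite set $Z$ has sufficiently small fill distance $\delta$, then $\|w\|_{L^2}^2\lesssim\delta^d\sum_{z\in Z}w(z)^2+\delta^{2s}\|w\|^2$. By Chernoff's bound, with high probability the sample has fill distance $\lessapprox h$, and every ball of radius $h$ contains $\lessapprox1$ samples. On this event, whenever $|x_i'-x_i|\le h$,
$$\|w\|_{L^2}^2\lessapprox\frac1n\sum_iw(x_i')^2+h^{2s}\|w\|^2.\tag{6}$$

### Proof of Theorem 1

Write $f=f_\lambda$, $j=2k+1$ and $\tau=\epsilon/r$. The proof rests on a deterministic lemma.

**Lemma 7 (An isolated pair).** *Let $r,\epsilon,\lambda$ be as in Theorem 1, with $C_1$ large. Suppose that $r/2\le|x_1-x_2|\le r$, and that no other sample lies within $4h$ of the midpoint $z$. Put $\bar y=(y_1+y_2)/2$, $\omega=|y_1-y_2|$ and*
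$$M=(W_h*|f-\bar y|)(z)+h^{2s}|\bar y|.$$
*Then $M\gtrsim\omega(h/r)^\beta$ and $\ell_1(f)\lesssim\tau^2M^2$, with constants independent of $C_1$.*

Call a pair *good* if it satisfies the hypotheses of the lemma and $\omega\ge cr$. On some fixed ball, $\nabla f^*$ is close to a nonzero vector. There, $\omega\ge cr$ holds for a fixed cone of directions. A given pair is isolated with probability bounded below. Hence the number $N$ of good pairs has mean $\asymp n^2r^d$, which tends to infinity.

Midpoints of good pairs are $3h$-separated, so deleting $x_i$ changes $N$ by $O(1)$. A change requires a pair at distance at most $r$ whose midpoint is within $4h$ of $x_i$. This has probability $O(nr^d+n^2h^dr^d)=O(nr^d)$. The Efron–Stein inequality gives $\operatorname{Var}N\lesssim n^2r^d$, so $N\gtrsim n^2r^d$ with high probability.

For each good pair, Lemma 7 gives $M\gtrsim h(h/r)^{\beta-1}$. Since $f^*$ is Lipschitz, $M\le(W_h*|f-f^*|)(z)+Ch$. The last term can be absorbed because $\beta>1$ and $h/r\ge C_1$. Summing with (4) yields
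$$\mathrm{MSE}(f)\gtrsim h^d\cdot n^2r^d\cdot h^2(h/r)^{2\beta-2}=h^2(h/r)^{2\beta-2-d}.$$
Also $|f(x_1)-y_1|\le\ell_1(f)^{1/2}+\epsilon\,\mathrm{Lip}(f)$, so $M\lesssim\tau M+h(\mathrm{Lip}(f)+1)$. For large $C_1$, this gives the Lipschitz bound. ∎

### Proof of Lemma 7

Take $z=0$, and put $\ell=\ell_1(f)+\ell_2(f)$ and $\mu=n\lambda$. Let $m$ be the middle term of (2), so that $\mu h^{-2\nu}=m(r/h)^{2t}$.

Let $q$ be the odd polynomial of degree at most $j$, in the coordinate along $x_1-x_2$, such that $\bar y+q-y_i$ vanishes to order $k+1$ at $x_i$ for $i=1,2$. Then $\ell_i(\bar y+q)\lesssim\omega^2\tau^{j+1}$, and $\chi_{h/4}q$ is an $h$-bump of height $\omega(h/r)^j$.

**Step 1: local decomposition.** Changing $f$ outside the sets $x_i+\epsilon\Delta_0$ does not change $\mathcal L$. Thus $Af\in H^{-s}$ is supported on their union. Let $\Lambda$ be its part on the first two sets, regarded as a compactly supported distribution on $\mathbb R^d$. Then $\Lambda(\varphi)=\langle f,\chi_{h/4}\varphi\rangle$. Splitting $f=(f-\bar y)+\bar y$ and using (3), we get
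$$|\Lambda(\varphi)|\lesssim ah^{-2\nu}M\quad\text{if }\chi_{h/4}\varphi\text{ is an $h$-bump of height }a.\tag{7}$$

Let $G$ have Fourier transform $(1-\chi(h\xi))(1+|\xi|^2)^{-s}$. Put $u=G*\Lambda$ and
$$Q=\Lambda(u)=(2\pi)^{-d}\int\hat G\,|\hat\Lambda|^2\ \gtrsim\ \|u\|_{H^s(\mathbb R^d)}^2 .$$
The rescaled symbol $(1-\chi(\xi))(h^2+|\xi|^2)^{-s}$ has derivatives $O((1+|\xi|)^{-2s-|\alpha|})$, uniformly in $h$. Hence $G_2=(1-\chi_h)G$ is an $h$-bump of height $h^{2\nu}$. We have the identity
$$f=(\chi_hG)*Af+\psi*f,\qquad\psi=\mathcal F^{-1}[\chi(h\,\cdot)]+AG_2 .$$
On $B(0,h/2)$ the first term equals $u$, because the pair is isolated. By (3), $|\partial^\alpha\psi|\lesssim h^{-|\alpha|}W_h$, and $\int\psi=1+O(h^{2s})$. Therefore, with $v=\psi*f-\bar y$,
$$f-\bar y=u+v,\qquad|\partial^\alpha v|\lesssim Mh^{-|\alpha|}\qquad\text{on }B(0,h/2).\tag{8}$$

**Step 2: comparison with the polynomial step.** Apply (1) with $g=f+\chi_{h/4}(\bar y+q-f)$. Only two losses change, so
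$$\ell+2\mu\Lambda(f-\bar y)\le C\omega^2\tau^{j+1}+2\mu\Lambda(q).$$
By (7) and (8),
$$\ell+\mu Q\lesssim\omega^2\tau^{j+1}+m(r/h)^{2t}M\big(M+\omega(h/r)^j\big).\tag{9}$$

**Step 3: the cost of flatness.** Let $e$ be the direction of $x_1-x_2$. Consider $|x_1-x_2|^j$ times the divided difference along $e$ with nodes $x_1,x_2$, each repeated $k+1$ times:
$$D_0\varphi=\sum_{i=1}^2\sum_{l\le k}c_{il}|x_1-x_2|^l\,\partial_e^l\varphi(x_i).$$
It annihilates polynomials of degree below $j$. Applying it to a constant and to a nonzero polynomial step shows that $c_{10}=-c_{20}\ne0$.

Define $D\varphi=D_0(\varphi*\phi_\epsilon)$, where $\phi_\epsilon$ is a rescaled fixed mollifier supported in $\epsilon\Delta_0$. The $l$-th derivative of $f*\phi_\epsilon-y_i$ at $x_i$ is $O(\epsilon^{-l}\ell_i(f)^{1/2})$. Thus, for any $f\in\mathcal H$ and any $C^j$ function $\varphi$,
$$\omega\lesssim\tau^{-k}\big(\ell_1(f)+\ell_2(f)\big)^{1/2}+|Df|,\qquad|D\varphi|\lesssim r^j\sup_{B(0,r)}|\nabla^j\varphi|.\tag{10}$$
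Moreover $|De^{i\xi\cdot x}|\lesssim\min\{(r|\xi|)^j,\,1+(r|\xi|)^k\}\lesssim(r|\xi|)^t$. Since $\hat u$ vanishes for $|\xi|\le1/h$ and $t<\nu$, Cauchy–Schwarz gives $|Du|\lesssim(r/h)^th^\nu Q^{1/2}$. By (8), $|Dv|\lesssim(r/h)^tM$.

Square the first inequality in (10) and multiply by $m\le\tau^{2k}$ to obtain
$$m\omega^2\lesssim\ell+\mu Q+m(r/h)^{2t}M^2 .$$
Insert (9), and absorb $\omega^2\tau^{j+1}\le m\omega^2/C_1$. This leaves
$$\omega^2\lesssim(r/h)^{2t}M\big(M+\omega(h/r)^j\big).$$
Hence $M\gtrsim\omega(h/r)^{\min(t,\,2t-j)}=\omega(h/r)^\beta$. Finally, (9) gives $\ell\lesssim\tau^2M^2$, because $m\le\tau^2$, $2t\ge j$ and $\omega\lesssim M$. ∎

### Proof of Theorem 2

**Geometry of the sample.** Let $r_i\le R_i$ be the distances from $x_i$ to its nearest and second nearest neighbors, both truncated at $h$. With high probability $r_{\min}\ge h^2/\log n$.

For $\rho_1,\rho_2\le1$, the expected number of indices with $r_i\le\rho_1h$ and $R_i\le\rho_2h$ is $O(n(\rho_1\rho_2)^d)$. Apply Markov's inequality to the $O(\log^2n)$ relevant dyadic pairs $(\rho_1,\rho_2)$. With high probability all these counts are $\lessapprox n(\rho_1\rho_2)^d$. In particular, a count is nonzero only if $h\lessapprox\rho_1\rho_2$. It follows that $\sum_i(r_iR_i/h^2)^{-a}\lessapprox h^{-a}$ for $a\ge d$. Consequently, for $1\le b\le\nu$,
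$$h^{2-2s}\le S(b):=\sum_ir_i^{2-2b}R_i^{2b-2\nu}\lessapprox h^{2-2\nu-\max(d,\,2b-2,\,2\nu-2b)}.\tag{11}$$

Write $\|w\|_h^2=\|w\|^2+h^{-2s}\|w\|_{L^2}^2$. Suppose that every ball of radius $h$ contains $\lessapprox1$ of the points $z_l$, and that $\varphi_l$ is supported in $B(z_l,2h)$. Then
$$\Big\|\sum_l\varphi_l\Big\|_h^2\lessapprox\sum_l\|\varphi_l\|_h^2,\qquad\sum_l\|\chi_h(\cdot-z_l)w\|_h^2\lessapprox\|w\|_h^2 .\tag{12}$$
These bounds hold for every order $s\ge0$. For integer orders, apply the Leibniz rule to the maps $(\varphi_l)\mapsto\sum_l\chi_{2h}(\cdot-z_l)\varphi_l$ and $w\mapsto(\chi_h(\cdot-z_l)w)_l$. Other orders follow by interpolating the Fourier weights $(h^{-1}+|\xi|)^s$.

**Part (a).** The function
$$g_\flat=f^*+\sum_i\chi_{r_i/10}(\cdot-x_i)(y_i-f^*)$$
has zero loss. Its $i$-th summand is an $r_i$-bump of height $r_i$. By (3) and (12), $\|f_\lambda\|^2\le\|g_\flat\|^2\lessapprox S(\nu)$. Comparison with $f^*$ gives $\mathcal L(f_\lambda)\lesssim h^2$.

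Choose $x_i'\in x_i+\epsilon\Delta_0$ with $(f_\lambda(x_i')-y_i)^2\le\ell_i(f_\lambda)$. Then (6) gives $\|f_\lambda-f^*\|_h^2\lessapprox S(\nu)$. Thus $\mathrm{MSE}\lessapprox h^{2s}S(\nu)$ and, by (5), $\mathrm{Lip}\lessapprox h^{\nu-1}S(\nu)^{1/2}$. Now apply (11).

**Part (b).** By part (a), we may assume that $\nu$ is not odd. Fix $b\in(\gamma,\nu)$, and put $S=S(b)$ and $\Xi=\exp\sqrt{\log n}$.

For a fixed sample, the estimators are bounded in $\mathcal H$ as $\epsilon\to0$, and $\mathcal H$ embeds compactly in $C^1$. It therefore suffices to show that every weak limit $f$ of estimators with $\epsilon\to0$ and arbitrary $\lambda\in(0,h^2]$ satisfies
$$\mathrm{MSE}(f)\lessapprox\Xi^2h^{2s}S,\qquad\mathrm{Lip}(f)\lessapprox\Xi h^{\nu-1}S^{1/2}.\tag{13}$$
Indeed, $2\nu-2b\le2\le d$, so (11) gives the theorem when $b$ is close to $\gamma$.

We use two lemmas. The first is a weak form of the flattening predicted in [23]. Let $J_i^kg$ be the homogeneous term of degree $k$ in the Taylor expansion of $g-y_i$ at $x_i$. On homogeneous polynomials of degree $k$, define the norm $|J|_k=\min_{\deg p<k}\|J+p\|_\Delta$. Put
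$$\mathcal N_k(g)=\sum_i|J_i^kg|_k^2,\qquad F_k=\{g\in\mathcal H:J_i^lg=0\text{ for all }i\text{ and }l<k\}.$$

**Lemma 8.** *Every such limit $f$ has $\mathcal N_0(f)\lesssim nh^2$. There is an integer $0\le k<\nu$ such that $f\in F_k$, and $\langle f,f-g\rangle\le0$ for all $g\in F_k$ with $\mathcal N_k(g)\le\mathcal N_k(f)$.*

For a unit vector $e$, let $\mathcal Z$ be the space of $k$-jets of odd functions at the two points $\pm e/2$. Let $\mathcal A$ be the space of odd distributions of order at most $k$, supported at these points, that annihilate polynomials of degree below $\nu$. Both spaces are finite dimensional. By rotation, all constants below are independent of $e$.

**Lemma 9.** *Every $\Lambda\in\mathcal A$ has $\int|\hat\Lambda|^2|\xi|^{-2s}d\xi<\infty$. For each $\zeta\in\mathcal Z$ there are an odd $V\in H^s_{\rm loc}(\mathbb R^d)$ with jet $\zeta$, and $\Lambda\in\mathcal A$, both linear in $\zeta$, with the following properties. Put $V_0=\chi V$ and $V_l=(\chi_{2^l}-\chi_{2^{l-1}})V$. For $l\ge1$, $V_l$ is a $2^l$-bump of height $|\zeta|2^{lb}$, and $\sum_{l\ge0}A_0V_l=\Lambda$.*

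*Step 1: close pairs.* If $R_i\ge\Xi r_i$, pair $x_i$ with its nearest neighbor. For this pair $P$, write $z_P$ for the midpoint, $\bar y_P$ for the mean label, $r_P=r_i$ and $R_P=R_i/10$. If both members qualify, choose either one as $i$. Every other sample is at distance at least $R_i$ from $x_i$. Hence distinct pairs are disjoint, as are the supports of the cutoffs in
$$g_0=f^*+\sum_{i\text{ unpaired}}\chi_{r_i/10}(\cdot-x_i)(y_i-f^*)+\sum_P\chi_{R_P}(\cdot-z_P)(\bar y_P-f^*).$$
Unpaired points have $R_i<\Xi r_i$. By (3) and (12), for any $1\le b'\le\nu$,
$$\|g_0-f^*\|_h^2\lessapprox\Xi^{2(\nu-b')}S(b').\tag{14}$$

Taking $e$ along $P$, define
$$e_P(\varphi)=r_P^{-\nu}\max\{|\Lambda(\varphi(z_P+r_P\,\cdot))|:\Lambda\in\mathcal A,\ |\Lambda|\le1\}.$$
Lemma 9 and scaling give $e_P(\varphi)\lesssim\|\chi_h(\cdot-z_P)\varphi\|$. By (12),
$$\sum_Pe_P(\varphi)^2\lessapprox\|\varphi\|_h^2.\tag{15}$$

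*Step 2: a competitor.* For each pair, let $\zeta^\flat\in\mathcal Z$ have values $y_i-\bar y_P$ and zero derivatives, so that $|\zeta^\flat|\lesssim r_P$. Let $\zeta^f$ be the jet of the odd part of $f(z_P+r_P\,\cdot)$. Since $f\in F_k$, the two jets differ only in order $k$. Choose $\zeta_P$ as follows.

- If $e_P(f)\le\Xi r_P^{1-\nu}$, consider all $\zeta$ that differ from $\zeta^\flat$ only in order $k$ and satisfy $\Lambda(\zeta)=\Lambda(\zeta^f)$ for every $\Lambda\in\mathcal A$. Let $\zeta_P$ minimize $|\zeta-\zeta^\flat|_k$ among them. A solvable fixed linear system has a solution bounded by a constant times its right side. Hence $|\zeta_P|\lesssim r_P+r_P^\nu e_P(f)\lesssim\Xi r_P$.
- Otherwise, let $\zeta_P=\zeta^\flat$.

Apply Lemma 9 to $\zeta_P$, and rescale by $x\mapsto(x-z_P)/r_P$. This gives pieces $V_{P,\rho}$, indexed by $\rho=2^lr_P$, and a distribution $\Lambda_P=\sum_\rho A_0V_{P,\rho}$ with
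$$|\Lambda_P(\varphi)|\lesssim|\zeta_P|r_P^{-\nu}e_P(\varphi).$$
Define
$$v_P=\sum_{\rho\le R_P/2}V_{P,\rho},\qquad g=g_0+\sum_Pv_P,\qquad w=f-g .$$

Then $g\in F_k$, and unpaired points contribute nothing to $\mathcal N_k(g)$. At a pair $\{1,2\}$, the order-$k$ residual of the odd part of $f$ is $\frac12(J_1^kf(x)-J_2^kf(-x))$. The norm $|\cdot|_k$ is invariant under reflection. Convexity and the choice of $\zeta_P$ therefore give $\mathcal N_k(g)\le\mathcal N_k(f)$. By Lemma 8,
$$\|w\|^2\le-\langle g,w\rangle.\tag{16}$$
The function $g$ interpolates the labels. This includes the case $k=0$, where $\mathcal A=\{0\}$ and $\zeta_P=\zeta^\flat$. Thus Lemma 8, (6) and (11) give
$$\|w\|_h^2\lessapprox\|w\|^2+S.\tag{17}$$

For pairs of the first kind, $e_P(w)=0$. For pairs of the second kind, $e_P(g)\lesssim r_P^{1-\nu}$, so $e_P(w)\ge\Xi r_P^{1-\nu}/2$ and $|\Lambda_P(w)|\lesssim e_P(w)^2/\Xi$. By (15),
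$$\sum_P|\Lambda_P(w)|\lessapprox\Xi^{-1}\|w\|_h^2.\tag{18}$$

*Step 3: the truncation error.* Put $E_P=\Xi r_P^{1-b}R_P^{b-\nu}$, so that $\sum_PE_P^2\lesssim\Xi^2S$. For $0\le\sigma\le s$ and $\rho\le h$, every piece satisfies $\|V_{P,\rho}\|_{H^\sigma}\lesssim\Xi r_P^{1-b}\rho^{b+d/2-\sigma}$. Its Lipschitz constant is $\lesssim\Xi(\rho/r_P)^{b-1}$. Since $b>\nu-1>1$, summing geometric series gives
$$\|v_P\|_{L^2}\lesssim h^sE_P,\qquad\|v_P\|_{H^{s-2}}\lesssim h^2E_P,\qquad\mathrm{Lip}(v_P)\lesssim h^{\nu-1}E_P.\tag{19}$$
Now write
$$Av_P=\Lambda_P+(A-A_0)v_P-A_0v_P'-T_P,$$
where
$$v_P'=\sum_{R_P/2<\rho\le h}V_{P,\rho},\qquad T_P=\sum_{\rho>h}A_0V_{P,\rho}.$$

The symbol of $A-A_0$ is $O((1+|\xi|)^{2s-2})$, so this operator maps $H^{s-2}$ to $H^{-s}$. Since $b<\nu$, we have $\|v_P'\|_h\lesssim E_P$. Finally, $W_\rho\le(\rho/h)^2W_h$ for $\rho\ge h$, and $b-2\nu+2<0$. Hence (3) gives $|T_P|\lesssim E_Ph^{-\nu}W_h(\cdot-z_P)$.

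Pair the three error terms with $w$ and sum over $P$. Use (12) and (19) at order $s-2$ for the first, (12) for the second, and (4) for the third. The result is
$$\Big|\sum_P\big(\langle v_P,w\rangle-\Lambda_P(w)\big)\Big|\lessapprox\Xi S^{1/2}\|w\|_h.$$
Together with (14) and (16)–(18), this gives
$$\|w\|_h^2\lessapprox S+\Xi S^{1/2}\|w\|_h+\Xi^{-1}\|w\|_h^2 .$$
Since $\Xi$ exceeds every power of $\log n$, we conclude that $\|w\|_h\lessapprox\Xi S^{1/2}$.

We have $f-f^*=w+(g_0-f^*)+\sum_Pv_P$, and the $v_P$ have disjoint supports. Thus (5), (14) and (19) imply (13). ∎

### Proof of Lemma 8

Let $f^{(\epsilon)}\rightharpoonup f$ be the sequence of estimators. Pass to a subsequence along which $\epsilon^{2l}/\lambda\to\kappa_l\in[0,\infty]$ for every integer $0\le l<\nu$. Since $\mathcal H$ embeds compactly in $C^l$, Taylor's theorem gives
$$\liminf n\epsilon^{-2l}\mathcal L(f^{(\epsilon)})\ge\mathcal N_l(f).\tag{20}$$
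The case $l=0$ proves the first claim. Since $\mathcal L(f^{(\epsilon)})\le\lambda\|g_\flat\|^2$, (20) also shows that $\mathcal N_l(f)=0$ whenever $\kappa_l=\infty$.

Suppose that some $\kappa_l$ is finite, and let $k$ be the least such index. Then $f\in F_k$. Given $g\in F_k$, let $p_i$ attain the minimum defining $|J_i^kg|_k$, and put
$$g^{(\epsilon)}=g+\sum_i\chi_{r_i/10}(\cdot-x_i)\,\epsilon^kp_i((\cdot-x_i)/\epsilon).$$
Since $\deg p_i<k$, we have $g^{(\epsilon)}\to g$ in $\mathcal H$. Also $n\epsilon^{-2k}\mathcal L(g^{(\epsilon)})\to\mathcal N_k(g)$. By (1), (20) and weak lower semicontinuity of the norm,
$$2n\langle f,f-g\rangle\le\kappa_k\big(\mathcal N_k(g)-\mathcal N_k(f)\big).$$

If every $\kappa_l$ is infinite, let $k$ be the largest integer below $\nu$. Then $f\in F_k$ and $\mathcal N_k(f)=0$. For an admissible $g$, all derivatives of $g-g_\flat$ of order below $\nu$ vanish at the samples. An element of $H^{-s}$ supported on the sample is a combination of exactly these derivatives. By the Hahn–Banach theorem, $g-g_\flat$ is a limit in $\mathcal H$ of functions $\varphi$ vanishing near the sample. For each such $\varphi$, we have $\mathcal L(g_\flat+\varphi)=0$ once $\epsilon$ is small. Thus (1) gives $\langle f,f-g_\flat-\varphi\rangle\le0$, and the claim follows by letting $\varphi\to g-g_\flat$. ∎

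### Proof of Lemma 9

Let $j_-<\nu<j_+$ be consecutive odd integers. By parity, each $\Lambda\in\mathcal A$ annihilates polynomials of degree below $j_+$. Thus $\hat\Lambda$ is $O(|\xi|^{j_+})$ at zero and $O(|\xi|^k)$ at infinity. Since $k<\nu<j_+$, the stated integral is finite.

Let $\Phi$ be the multiple of $|x|^{2\nu}$, or of $|x|^{2\nu}\log|x|$ for integer $\nu$, whose generalized Fourier transform is $|\xi|^{-2s}$. This transform has order $\lfloor\nu\rfloor+1$ [22, Chapter 8]. That is, it represents $\hat\Phi$ on Schwartz functions that are $O(|\xi|^{2\lfloor\nu\rfloor+2})$ at zero. Since $j_+\ge\lfloor\nu\rfloor+1$ and $\Phi\in C^{2k}$, mollification gives
$$\Lambda(\Phi*\Lambda)=(2\pi)^{-d}\int|\hat\Lambda|^2|\xi|^{-2s}d\xi>0\qquad\text{for }0\ne\Lambda\in\mathcal A .$$
There is therefore a unique $\Lambda\in\mathcal A$ with $\Lambda'(\Phi*\Lambda)=\Lambda'(\zeta)$ for all $\Lambda'\in\mathcal A$.

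The difference between $\zeta$ and the jet of $\Phi*\Lambda$ is annihilated by $\mathcal A$. It is therefore the jet of an odd polynomial $p$ of degree at most $j_-$, which we choose linearly in $\zeta$. Set $V=\Phi*\Lambda+p$, as in the classical construction of surface splines [14, 22]. Since $\Lambda\in H^{-s}$, we have $V\in H^s_{\rm loc}$.

Taylor expansion of $\Phi(x-\cdot)$ gives, for $|x|\ge1$,
$$|\partial^\alpha V(x)|\lesssim|\zeta|\big(|x|^{2\nu-j_+}\log(2+|x|)+|x|^{j_-}\big)|x|^{-|\alpha|}\lesssim|\zeta||x|^{b-|\alpha|},$$
because $\max(2\nu-j_+,j_-)=\gamma<b$. This proves the claim about bumps.

By (3), $\sum_{l\ge1}A_0V_l$ converges in $L^1$. The Fourier transform of $\sum_{l\ge0}A_0V_l$ is therefore continuous. Away from zero it equals $|\xi|^{2s}\hat V=\hat\Lambda$, so the two agree everywhere. ∎

### Proof of Theorem 4

Comparison with $f^*$ shows that every near-minimizer satisfies $\mathcal L(f)+\lambda\|f\|^2\lesssim\epsilon^2+\lambda$.

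(a) If $\lambda\ge\epsilon^2$, then $\mathrm{Lip}(f)\lesssim\|f\|\lesssim1$ and $|f(x_i)-y_i|\le\ell_i(f)^{1/2}+C\epsilon$. Apply (6) to $f-f^*$. The standard interpolant has norm at most $\|f^*\|$ and zero residuals, so (6) applies to it as well.

(b) By Chernoff's bound, with high probability every dyadic cube of side $\delta\ge C'h(\log n)^{1/d}$ contains $\gtrsim n\delta^d$ samples. Every point of $\mathbb T$ then lies in $\gtrsim n\epsilon^d$ of the sets $x_i+\epsilon\Delta_0$. Hence
$$\mathrm{MSE}(f)\lesssim\frac1{n\epsilon^d}\sum_i\int_{x_i+\epsilon\Delta_0}(f-f^*)^2\lesssim\mathcal L(f)+\epsilon^2\lesssim\epsilon^2+\lambda.\qquad∎$$

### Proof of Theorem 5

Put $r=h^2\log n$ and $\tau=\epsilon/r\le1/n$. By the proof of Theorem 1, with high probability there is a good pair, say $\{1,2\}$.

Take $\Xi$, $g_0$ and the pairs $P$ from the proof of Theorem 2. Let $q_P$ be the polynomial step of degree $j$ for $P$, and set
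$$g=g_0+\sum_P\chi_{R_P/2}(\cdot-z_P)q_P .$$
Each summand is an $R_P$-bump of height $r_P(R_P/r_P)^j$. Since $\nu-j\le2$, the bounds (3), (11), (12) and (14) give, for large $n$,
$$\|g\|^2\le U:=\Xi^5h^{4-2\nu-2j},\qquad\mathcal L(g)\lesssim\max_Pr_P^2(\epsilon/r_P)^{j+1}\lessapprox r^2\tau^{j+1}.$$

Choose $\lambda=\Xi r^2\tau^{j+1}/U$. Every near-minimizer then has $\|f\|^2\le8U$ and
$$\ell_1(f)+\ell_2(f)\le8n\Xi r^2\tau^{j+1}=o(r^2\tau^{j-1}).$$
By (10), $\sup|\nabla^j(f-f^*)|\gtrsim r^{1-j}$. Apply (5) with $\rho=hn^{-\eta'}$, where $\eta'>0$. Since $\rho^{\nu-j}U^{1/2}=o(r^{1-j})$, we obtain
$$\|f-f^*\|_{L^2}\gtrsim r^{1-j}\rho^{j+d/2}.$$
Squaring and taking $\eta'$ small proves the theorem. ∎

### Proof of Theorem 6

Put $r=r_{\min}$, $\tau=\epsilon/r\le c$, $\delta=h^{7/4}$, $D_0=\lceil h^{-15/8}\rceil$ and $D=2D_0+1$. Let $\{x_1,x_2\}$ be the closest pair. With high probability:

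- $h^2/\log n\le r\le h^2\log n$;
- no sample has two others within distance $2\delta$, since $n^3\delta^{2d}\to0$;
- $x_1$ is at distance at least $b=(\log n)^{-d-1}$ from the boundary.

The upper bound on $r$ follows from the pair count in the proof of Theorem 1. The other claims follow from first moments. Write $\Omega'=[-1,2]^d$.

**Step 1: Lagrange polynomials of degree much smaller than $1/r$.** With $T_{D_0}$ the Chebyshev polynomial, define
$$\varphi_i(x)=\frac{T_{D_0}\big(1+(\delta^2-|x-x_i|^2)/(9d)\big)}{T_{D_0}\big(1+\delta^2/(9d)\big)}.$$
On $\Omega'$ we have $|\varphi_i|\le1$, and $|\varphi_i|\le2\exp(-ch^{-1/8})$ outside $B(x_i,\delta)$. Markov's polynomial inequality in the variable $|x-x_i|^2$ gives $|\varphi_i-1|\lesssim D_0^2\epsilon^2\le\tau^2$ on $B(x_i,\epsilon)$.

If $x_i$ has a neighbor within $2\delta$, multiply $\varphi_i$ by an affine function of slope at most $1/r$ that equals $1$ at $x_i$ and $0$ at that neighbor. Call the result $\tilde e_i$, with $\tilde e_i=\varphi_i$ if there is no such neighbor. On the $\delta$-balls around all remaining samples, $\tilde e_i$ and its gradient are at most $n^{-2}$, again by Markov's inequality.

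Thus the matrix $(\tilde e_i(x_l))$ is within $1/n$ of the identity in the row-sum norm, and each $\tilde e_i$ varies by $O(\tau)$ on each $B(x_l,\epsilon)$. Inverting the matrix gives polynomials $e_i$ of degree at most $D$ with
$$|e_i-\mathbf 1_{i=l}|\le C\tau\le\tau^{1/2}/8\qquad\text{on }B(x_l,\epsilon),$$
provided the constant $c$ in the theorem is small.

**Step 2: the training loss decays quickly.** Now fix the sample, the labels and $\epsilon$. Constants $C_*$ may depend on them. Let $N$ be the largest integer with $N^{4N}\le1/\lambda$, and let $\lambda\to0$.

Let $S_m$ be the polynomial with $S_m(0)=0$, $S_m(1)=1$ and derivative proportional to $u^m(1-u)^m$. Its normalizing constant is at most $(2m+1)4^m$. Hence
$$|S_m(u)|=|1-S_m(1-u)|\le(8|u|)^{m+1}\qquad\text{for }|u|\le1.$$
Take the largest $m$ with $(2m+1)D\le N$, and set $p=\sum_iy_iS_m(e_i)$. This polynomial has degree at most $N$ and coefficients at most $C_*^N$. On $B(x_i,\epsilon)$ it satisfies $|p-y_i|\le C_*\tau^{N/(4D)}$.

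The function $e^{-|x|^2/2\sigma^2}\sum_\alpha c_\alpha x^\alpha$ has squared norm $\sum_\alpha\alpha!\,\sigma^{2|\alpha|}c_\alpha^2$. Let $g$ be the product of $p$, of $e^{-|x|^2/2\sigma^2}$, and of the degree-$N$ Taylor polynomial of $e^{|x|^2/2\sigma^2}$. Then $|g-p|\le C_*^NN^{-N/2}$ on $\Omega'$, and $\|g\|^2\le C_*^N(2N)!\le N^{3N}$. Comparison with $g$ and with $0$ shows that, for large $N$, every near-minimizer satisfies
$$\ell_i(f)^{1/2}\le C_*\tau^{N/(4D)},\qquad\|f\|^2\le N^{5N}.$$
In particular, the training loss tends to zero.

By the reproducing property, directional derivatives of $f$ of order $l$ are at most $C^l\sqrt{l!}\,\|f\|$. The Taylor polynomial $P$ of $f$ of degree $8N$ therefore satisfies $|f-P|\le N^{-N}$ on $\Omega'$. On a fixed convex body, Nikolskii's inequality bounds the supremum of such a polynomial by $CN^d$ times its $L^2$ norm. For either loss we obtain
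$$|P-y_i|\le\tau^{N/(5D)}\qquad\text{on }x_i+\epsilon\Delta_0 .$$

**Step 3: this decay forces growth.** Let $\pi(z)=P(x_1+z(x_2-x_1))-y_1$, and let $c_0$ be the inradius of $\Delta_0$. Then $|\pi|\le\tau^{N/(5D)}$ on $[-c_0\tau,c_0\tau]$, while $|\pi(1)|\ge|y_1-y_2|/2$.

Substitute $z=c_0\tau(w+w^{-1})/2$. The point $z=1$ corresponds to some $1<w_1\le2/(c_0\tau)$, and the circle $|w|=ew_1$ maps into $|z|\le4$. Apply Hadamard's three circles theorem to the radii $1$, $w_1$ and $ew_1$. The inner circle has weight $1/\log(ew_1)\ge1/(2\log(1/\tau))$, so
$$|y_1-y_2|/2\le e^{-N/(10D)}\max\Big\{1,\ \max_{|z|\le4}|\pi(z)|\Big\}.$$

Real $z$ with $|z|\le b/r$ correspond to points of $[0,1]^d$. Bernstein's growth inequality bounds a polynomial of degree $l$ at $\zeta\in\mathbb C$ by $(|\zeta|+\sqrt{1+|\zeta|^2})^l\le e^{l|\zeta|}$ times its maximum on $[-1,1]$. Therefore
$$\max_{|z|\le4}|\pi(z)|\le e^{32Nr/b}\sup_{[0,1]^d}|P-y_1|.$$
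Since $Dr/b\to0$ as $n\to\infty$, we get $\sup_{[0,1]^d}|P|\ge e^{N/(11D)}$ for large $n$ and then large $N$.

Nikolskii's inequality now gives $\mathrm{MSE}(f)\ge e^{N/(12D)}$. Since $f(x_1)$ stays bounded, $\mathrm{Lip}(f)\ge e^{N/(12D)}$ as well. Finally,
$$N\sim\frac{\log(1/\lambda)}{4\log\log(1/\lambda)},$$
and $1/(50D)\ge h^2=n^{-2/d}$ for large $n$. ∎

## References

[1] R. Arcangéli, M. C. López de Silanes, J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to (m,s)-spline interpolation and smoothing. *Numer. Math.* 107, 2007.

[2] C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Comput.* 7, 1995.

[3] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[4] S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. COLT, 2022.

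[5] L. Ding, T. Hu, J. Jiang, D. Li, W. Wang, Y. Yao. Random smoothing regularization in kernel gradient descent learning. arXiv:2305.03531.

[6] K. Donhauser, A. Ţifrea, M. Aerni, R. Heckel, F. Yang. Interpolation can hurt robust generalization even when there is no noise. arXiv:2108.02883.

[7] L. Fejér. Über Interpolation. *Nachr. Ges. Wiss. Göttingen*, 1916.

[8] S. Fu, D. Wang. Theoretical analysis of robust overfitting for wide DNNs: an NTK approach. arXiv:2310.06112.

[9] H. Hassani, A. Javanmard. The curse of overparametrization in adversarial training: precise analysis of robust generalization for random features regression. *Ann. Statist.* 52, 2024.

[10] Y. Hou, J. Peng, Y. Yang. Adversarial robustness of NTK neural networks. arXiv:2604.25965.

[11] A. Javanmard, M. Soltanolkotabi, H. Hassani. Precise tradeoffs in adversarial training for linear regression. COLT, 2020.

[12] N. Joshi, G. Vardi, N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. ICLR, 2024.

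[13] K. Karhadkar, A. Sietsema, D. Needell, G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825.

[14] J. Duchon. Splines minimizing rotation-invariant semi-norms in Sobolev spaces. In *Constructive Theory of Functions of Several Variables*, Springer, 1977.

[15] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

[16] J. Peng, Y. Yang. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070.

[17] R. B. Platte, L. N. Trefethen, A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.* 53, 2011.

[18] A. Raghunathan, S. M. Xie, F. Yang, J. Duchi, P. Liang. Understanding and mitigating the tradeoff between robustness and accuracy. ICML, 2020.

[19] A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT, 2019.

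[20] A. H. Ribeiro, D. Vävinggren, D. Zachariah, T. B. Schön, F. Bach. Kernel learning with adversarial features: numerical efficiency and adaptive regularization. arXiv:2510.20883.

[21] L. Rice, E. Wong, J. Z. Kolter. Overfitting in adversarially robust deep learning. ICML, 2020.

[22] H. Wendland. *Scattered Data Approximation.* Cambridge University Press, 2005.

[23] T. Zhang, K. Li. Understanding overfitting in adversarial training via kernel regression. arXiv:2304.06326.
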